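# A Viscosity Method of Quasi-Polynomial Cost for a Convex Feasibility Problem on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We seek a common solution of finitely many unconstrained variational inequalities and demicontractive fixed point problems on an $m$-dimensional Hadamard manifold. We assume that a solution exists, and that the vector fields are continuous and are either pseudomonotone or satisfy the Minty condition at the common solutions. For Lipschitz fields, a deterministic algorithm reaches residual $\varepsilon$ in $(m\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ operations. Here the constants of the data, the search radius, and local bounds for the curvature tensor and its derivative are known and fixed. The operations are evaluations of the data, exponential and logarithm maps, parallel transports and exact real arithmetic. On powers of a fixed real-analytic Hadamard manifold, with a fixed search radius in each factor, the cost is polynomial in $m$ and $\log(1/\varepsilon)$. If the mappings are demiclosed at zero, an outer iteration converges to the viscosity solution. For locally Hölder fields, its residual decays faster than every power of the number of operations.

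**Mathematics Subject Classification:** 49J40, 47H09, 47J25, 90C60

**Keywords:** feasibility problem, pseudomonotone variational inequality, demicontractive mapping, ellipsoid method, Hadamard manifold

# 1 Introduction

A convex feasibility problem asks for a point that lies in each of several closed convex sets [2]. The sets are often known only implicitly, as solution sets of variational inequalities or as fixed point sets. Hadamard manifolds are a natural setting for such problems, since any two of their points are joined by a unique geodesic and metric projections are nonexpansive.

In 2003, Németh [3] introduced variational inequalities on these manifolds. In 2012, Tang and Huang [4] studied Korpelevich's method for them, and in 2022, Khammahawong et al. [5] added a fixed point constraint. In 2024, Yao et al. [6] treated continuous pseudomonotone fields under a lower curvature bound. In the same year, Bao, Ma, Ge and He [1] considered the problem

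$$\text{find } x\in Fix(U)\cap VI(M,A)\cap VI(M,B), \tag{1.1}$$

where $A,B$ are Lipschitz pseudomonotone fields and $U$ is demicontractive. Their Theorems 3.4 and 3.6 state that two inertial extragradient methods converge to the viscosity solution, that is, to the fixed point of the projection onto the solution set composed with a given contraction. They give no rate, and Example 5.1 shows that the residuals of these methods need not be summable. The general complexity bounds known to us for Riemannian extragradient methods are polynomial in $1/\varepsilon$, even for monotone fields [7].

In Euclidean space, ellipsoid methods have cost polynomial in the dimension and in $\log(1/\varepsilon)$. This is known for fixed points [8] and for variational inequalities under the Minty condition [9, 10]. On a manifold, half-spaces need not be convex, and an ellipsoid cannot simply be carried from one tangent space to another. In 2018, Rusciano [11] showed that centerpoint cuts minimize a geodesically convex function with logarithmically many queries. In 2023, Criscitiello et al. [12] noted that no efficient computation of these centerpoints was known, asked for a method with polynomial total work, and gave one in constant curvature. In 2026, a polynomial method was announced for locally symmetric manifolds [13]. The results in [11–13] concern a convex objective, which (1.1) does not have.

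We study the slightly more general problem

$$\text{find } x\in\Omega:=\bigcap_{i=1}^r\big(VI(M,A_i)\cap Fix(U_i)\big), \tag{1.2}$$

under the assumptions (A1)–(A3) of Section 3. Our results are the following.

1. For Lipschitz fields, residual $\varepsilon$ is reached at a cost quasi-polynomial in the dimension and in $\log(1/\varepsilon)$. The cost is polynomially bounded in the search radius and the curvature bound, apart from their contribution to the logarithmic terms. No error bound or symmetry of $M$ is needed (Theorem 3.5).
2. On powers of a fixed real-analytic Hadamard manifold, with a fixed search radius in each factor, the cost is polynomial (Theorem 3.5).
3. For demiclosed mappings, we obtain the limit asserted in [1], with continuity in place of Lipschitz continuity and the Minty condition in place of pseudomonotonicity. For locally Hölder fields, the residual after $n$ operations is $O(\exp(-e^{c\sqrt{\ln n}}))$ for some $c>0$ (Theorem 3.6).

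Demiclosedness is also used in [1], where Lemma 2.17 asserts that it always holds. Example 5.2 shows that it does not, and that no deterministic method converges for all demicontractive mappings.

The main step turns a rule that separates points from a solution with margin $\mu$ into a rule with margin of order $\sqrt\mu$. After $O(\log\log(1/\mu))$ repetitions, plain descent suffices.

Several ingredients come from earlier work. Obtaining a margin from an extragradient step follows [9]. Searching in a space of maps and querying at a fixed point of the current candidate comes from regret minimization [14–16]; so does the alternative of finding either a fixed point or a violated constraint [15, 16]. Recovering a convex combination from an ellipsoid run is the accuracy certificate technique of [17]. Reducing viscosity to a fixed anchor is in the spirit of [18].

Section 2 collects the geometric tools, and Section 3 contains the algorithms and their analysis. Section 4 treats saddle point and minimization problems. Section 5 gives examples, and Section 6 concludes.

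# 2 Preliminaries

Let $M$ be a smooth Hadamard manifold of dimension $m$, with distance $d$ and a base point $o$. We write $\log_x=\exp_x^{-1}$, and $P_{x,y}:T_yM\to T_xM$ for parallel transport along the geodesic. The closed ball is $B(x,R)$, and $\pi_Q$ is the projection onto a closed convex set $Q$. Each $T_xM$ is identified with $\mathbb R^m$ by transporting a fixed orthonormal frame from $o$. On a product manifold, this frame is chosen to respect the factors.

The set $VI(M,A)$ consists of the $x$ with $\langle A(x),\log_xy\rangle\ge0$ for all $y\in M$. It is therefore the zero set of $A$.

**Definition 2.1** *Let $A$ be a vector field and $U:M\to M$ a mapping.*

1. *$A$ is pseudomonotone if $\langle A(x),\log_xy\rangle\ge0$ implies $\langle A(y),\log_yx\rangle\le0$.*
2. *$A$ is $\nu$-Hölder with constant $L$ on a set if $|P_{x,y}A(y)-A(x)|\le L\,d(x,y)^\nu$ there, where $0<\nu\le1$. It is $L$-Lipschitz if $\nu=1$.*
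3. *$U$ is $\lambda$-demicontractive, $0\le\lambda<1$, if $Fix(U)\neq\varnothing$ and $d^2(Ux,p)\le d^2(x,p)+\lambda d^2(x,Ux)$ for all $x\in M$ and $p\in Fix(U)$.*
4. *$U$ is demiclosed at zero if $x_n\to x$ and $d(x_n,Ux_n)\to0$ imply $Ux=x$.*

**Definition 2.2** *A unit vector $g\in T_xM$ is a $\mu$-cut for $p$ if $\langle g,\log_xp\rangle\ge\mu$.*

**Lemma 2.3** [19, 20] *The following hold.*

1. $2\langle\log_xy,\log_xz\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z)$.
2. *For a nonempty closed convex set $Q$, the map $\pi_Q$ is nonexpansive, and $d^2(\pi_Qx,z)\le d^2(x,z)-d^2(x,\pi_Qx)$ for $z\in Q$.*
3. *The function $\frac12d^2(\cdot,p)$ is smooth, with gradient $-\log_xp$ at $x$. Its Hessian satisfies $H_p(x)\succeq I$. If the sectional curvatures along $[x,p]$ are at least $-K^2$, then $H_p(x)\preceq(1+Kd(x,p))I$.*

Let $\mathcal R$ be the curvature tensor. A number $K\ge1$ is a *curvature bound* on a set if, at every point of that set,

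$$|\mathcal R(X,Y)Z|\le K^2|X||Y||Z|,\qquad|(\nabla_V\mathcal R)(X,Y)Z|\le K^3|V||X||Y||Z|.$$

Every bounded set has a curvature bound.

From now on, $Q$ denotes a closed ball or, in a product manifold, a product of closed balls. The set $Q^+=\{x:d(x,Q)\le1\}$ is compact and convex. We let $\Delta\ge2$ be a bound for its diameter, let $K$ be a curvature bound on it, and put

$$\zeta=1+K\Delta .$$

**Lemma 2.4** *Let $p$, $x$ and $y=\exp_xv$ belong to $Q^+$. Then $I\preceq H_p(x)\preceq\zeta I$ and*

$$|P_{x,y}\log_yp-\log_xp+H_p(x)v|\le\zeta^3|v|^2. \tag{2.1}$$

**Proof** The first statement follows from Lemma 2.3. Put $X=\operatorname{grad}\frac12d^2(\cdot,p)$, $H=\nabla X$, $T_Z=\nabla_ZH$ and $\mathcal R_XY=\mathcal R(Y,X)X$. Differentiating $HX=X$ and using the Ricci identity gives

$$\nabla_XH=H-H^2-\mathcal R_X.$$

Differentiating again and commuting the two derivatives gives

$$(\nabla_XT)_Z=T_Z-T_{HZ}-T_ZH-HT_Z+F_Z,\qquad F_Z=-[\mathcal R(Z,X),H]-\nabla_Z(\mathcal R_X). \tag{2.2}$$

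Here

$$\nabla_Z(\mathcal R_X)Y=(\nabla_Z\mathcal R)(Y,X)X+\mathcal R(Y,HZ)X+\mathcal R(Y,X)HZ.$$

Since $K|X|\le\zeta$ on $Q^+$, we have $\|F\|\le4K^2|X|\zeta+K^3|X|^2\le5K\zeta^2$ in operator norm.

Consider the integral curve of $X$, for times $s\le0$, that ends at a given point of $Q^+$. It runs along the segment from $p$, so it stays in $Q^+$. Let $Z,Y,Y'$ solve $\nabla_sV=HV$ along it and have unit length at $s=0$. Since $H\succeq I$, their lengths are at most $e^s$. By (2.2),

$$\frac d{ds}\Big(e^{-s}\langle T_ZY,Y'\rangle\Big)=e^{-s}\langle F_ZY,Y'\rangle .$$

The tensor $T$ is bounded near $p$. Integration over $(-\infty,0]$ therefore gives

$$\|\nabla H\|\le5K\zeta^2\int_{-\infty}^0e^{2s}ds=\tfrac52K\zeta^2.$$

The curve $s\mapsto P_{x,\exp_x(sv)}\log_{\exp_x(sv)}p$ has derivative $-H_p(x)v$ at $0$. Its second derivative has norm at most $\frac52K\zeta^2|v|^2$. Taylor's formula and $K\le\zeta/2$ give (2.1). ∎

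In particular, we do not use the inequality $|\log_xp-P_{x,y}\log_yp|\le d(x,y)$ stated in [1, Lemma 2.11]. It would force $H_p=I$, and it fails in negative curvature.

**Lemma 2.5** *Let $N$ be a real-analytic Hadamard manifold of dimension $b$, and let $E\subset N$ be compact. There is $\varrho\in(0,\frac12]$ with the following property. For $x,p\in E$, in any orthonormal frame at $x$, and for $x'=\exp_x(\varrho y)$ with $|y|\le1$,*

$$\varrho^{-1}P_{x,x'}\log_{x'}p=\varrho^{-1}\log_xp-H_p(x)y+\sum_{|\alpha|\ge2}c_\alpha y^\alpha,\qquad\sum_{|\alpha|=i}|c_\alpha|\le8^{-i}\quad(i\ge2).$$

**Proof** The vector $P_{x,\exp_xv}\log_{\exp_xv}p$ is analytic jointly in the frame, in $p$ and in $v$. By compactness and Cauchy's estimates, there is $C_0\ge1$ such that its Taylor coefficients at $v=0$ are bounded by $C_0^{|\alpha|+1}$, and the series represents it for $|v|<1/C_0$. Take $\varrho=1/(64b^2C_0^3)$. For $i\ge2$,

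$$\sum_{|\alpha|=i}|c_\alpha|\le b^iC_0^{i+1}\varrho^{i-1}\le(b^2C_0^3\varrho)^{i-1}\le8^{-i}.\qquad∎$$

**Lemma 2.6** [21, Section 2.2] *The following hold in exact real arithmetic.*

1. *Half of an ellipsoid in $\mathbb R^n$, $n\ge2$, lies in an ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times that of the original. The new ellipsoid can be computed in $O(n^2)$ operations.*
2. *A convex function from the simplex of $\mathbb R^T$ to $[-G,G]$ can be minimized within $\delta$ using a number of operations, function values and subgradients polynomial in $T$ and $\log(2+G/\delta)$.*

# 3 Main results

We use the following assumptions.

(A1) $M$ is an $m$-dimensional Hadamard manifold, and $\Omega\ne\varnothing$.

(A2) The fields $A_i$ are continuous, and $\langle A_i(x),\log_xp\rangle\le0$ for all $x\in M$ and $p\in\Omega$.

(A3) The mappings $U_i$ are $\lambda$-demicontractive.

(A4) The mappings $U_i$ are demiclosed at zero.

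(A5) $f:M\to M$ is a $\rho$-contraction, $0\le\rho<1$.

The inequality in (A2) is the Minty condition at the common solutions. Every pseudomonotone field satisfies it, because $A_i(p)=0$. The *residual* of a point is

$$\operatorname{res}(x)=\max_i\max\{|A_i(x)|,\ d(x,U_ix)\}.$$

An *operation* is one evaluation of $A_i$, $U_i$, $f$, $\exp$, $\log$ or a parallel transport, or one arithmetic operation, square root or comparison of real numbers. A projection onto $Q$ costs $O(m)$ operations. The letter $c$ denotes a positive absolute constant, which may change from line to line.

Our first algorithm works in $\mathbb R^m$. A *monomial map* is a monomial of positive degree times a standard basis vector. Given monomial maps $\psi_1,\dots,\psi_D$ with $D\ge m$, and $w\in\mathbb R^D$, put $W_w=\sum_jw_j\psi_j$. Set

$$\Lambda=2\zeta\sqrt m,\qquad \mathcal X=\{a\in\mathbb R^m:|a|\le\tfrac14\}\times\{w\in\mathbb R^D:|w|\le\Lambda\}.$$

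---

**Algorithm 1:** Enlarging the margin

**Input:** The maps $\psi_j$, a number $\eta\in(0,1]$, and a rule that returns a unit vector $g(y)$ when called at $|y|\le1$. Put

$$\eta'=\frac{\eta}{8\zeta^2},\qquad\sigma=\frac{\eta'}{24\sqrt D\Lambda},\qquad n=m+D,\qquad T=\Big\lfloor2n(n+1)\ln\frac{8\Lambda}\sigma\Big\rfloor+1 .$$

**Step 1.** Make $T$ ellipsoid steps in $\mathbb R^n$, starting from the ball of radius $2\Lambda$ about $0$. If the center is outside $\mathcal X$, keep a half-space through the center that contains $\mathcal X$. If the center $(a,w)$ is in $\mathcal X$, compute and store the affine function $\varphi$ of Step 2. Then keep a half-space through the center that contains $\{\varphi>0\}$.

**Step 2.** Put $y_0=0$ and $y_{i+1}=y_i+(a+W_w(y_i))/\zeta$. Stop at the first $i$ for which (a) or (b) applies, testing (a) first.

(a) $|a+W_w(y_i)|\le\eta/2$. Call the rule at $y_i$ and set
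$$\varphi(a',w')=\langle g(y_i),a'+W_{w'}(y_i)\rangle-\eta/2 .$$

(b) $i\ge1$ and $|y_{i+1}-y_i|>(1-\frac1{4\zeta})|v|$, where $v=y_i-y_{i-1}$. Let $e$ be the unit vector along $y_{i+1}-y_i$, and set
$$\varphi(a',w')=\Big(1-\frac1{4\zeta}\Big)|v|-\Big\langle e,\ v+\frac{W_{w'}(y_i)-W_{w'}(y_{i-1})}\zeta\Big\rangle .$$

**Step 3.** Find a convex combination $\bar\varphi(a,w)=\langle h,a\rangle+\langle h',w\rangle+h_0$ of the stored functions such that
$$\max_{\mathcal X}\bar\varphi=\tfrac14|h|+\Lambda|h'|+h_0\le\eta'/2 .$$
Return $h/|h|$, or any unit vector if $h=0$.

---

**Lemma 3.1** *Algorithm 1 is well defined for every rule. It makes at most $T=O(D^2\ln(D\zeta/\eta))$ calls, and a number of other operations polynomial in $D$, $\zeta$, $\ln(2/\eta)$ and the degrees of the $\psi_j$.*

*Suppose that $a^*\in\mathbb R^m$ and $w^*\in\mathbb R^D$, with $|w^*|\le\Lambda$, satisfy the following conditions.*

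1. *The map $y\mapsto y+W_{w^*}(y)/\zeta$ is $(1-\frac1{2\zeta})$-Lipschitz on the unit ball.*
2. *$\langle g(y),a^*+W_{w^*}(y)\rangle\ge\eta$ at every call $y$.*

*Then the output $\hat g$ satisfies $\langle\hat g,a^*\rangle\ge\frac14$.*

**Proof** In Step 2, the first increment has length at most $1/(4\zeta)$. Until the step stops, the increments contract by the factor $1-1/(4\zeta)$. Hence every point at which $W_w$ or $g$ is evaluated lies in the unit ball. Since $|a+W_w(y_i)|=\zeta|y_{i+1}-y_i|$, Step 2 stops after $O(\zeta\ln(2/\eta))$ iterations.

In case (a), $\varphi(a,w)\le0$ by the Cauchy–Schwarz inequality. In case (b), the same inequality for $\varphi$ follows from

$$y_{i+1}-y_i=v+\frac{W_w(y_i)-W_w(y_{i-1})}{\zeta}.$$

So the half-space required in Step 1 exists. The first center is $0\in\mathcal X$, so at least one function is stored.

Each stored function has gradient of norm at most $2\sqrt D$, and hence oscillation at most $6\sqrt D\Lambda$ on $\mathcal X$. Suppose that all of them exceed $\eta'/4$ at some $z\in\mathcal X$. Then all of them are positive on $z+\sigma(\mathcal X-z)\subset\mathcal X$, so this set lies in every ellipsoid. It contains a ball of radius $\sigma/4$. This contradicts Lemma 2.6(1) and the choice of $T$.

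By the minimax theorem, some convex combination of the stored functions is therefore at most $\eta'/4$ on $\mathcal X$. The maximum in Step 3 is an explicit convex function of the weights. Lemma 2.6(2), with accuracy $\eta'/4$, carries out Step 3 at the stated cost.

Now let $(a^*,w^*)$ be as in the statement. In case (a), $\varphi(a^*,w^*)\ge\eta/2$. In case (b), test (a) failed at $i-1$, so $|v|>\eta/(2\zeta)$. Condition 1 then gives $\varphi(a^*,w^*)\ge|v|/(4\zeta)>\eta'$. Consequently,

$$\eta'\le\bar\varphi(a^*,w^*)\le\langle h,a^*\rangle+\Lambda|h'|+h_0\le\langle h,a^*\rangle-\tfrac14|h|+\eta'/2 .$$

Thus $h\ne0$ and $\langle h,a^*\rangle>|h|/4$. ∎

The point $a^*$ need not be small. The search covers only $|a|\le\frac14$, and its failure produces the direction $\hat g$.

We now apply Algorithm 1 recursively on $M$.

---

**Algorithm 2:** Search in $Q$

**Input:** The set $Q$, a margin $\mu\in(0,\frac12]$, and a rule $\mathcal G$ that returns a unit vector in $T_xM$ when called at $x\in Q^+$.

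**Step 1.** Put $\mu_j=2^{-2^j}/(32\zeta^3)$. Let $J\ge0$ be the least integer with $\mu_J\le\mu$, and put $\mathcal G_J=\mathcal G$.

**Step 2.** For $j=J-1,\dots,0$, define $\mathcal G_j(x)$ as the output of Algorithm 1 for the rule
$$y\mapsto P_{x,x'}\mathcal G_{j+1}(x'),\qquad x'=\exp_x(4\mu_jy).$$
Use the $m^2$ linear monomial maps and $\eta=\eta_j:=2^{-2^j}/8$.

**Step 3.** Starting from any $z_0\in Q$, make $\lfloor\zeta\Delta^2/\mu_0^2\rfloor+1$ steps
$$z_{i+1}=\pi_Q\Big(\exp_{z_i}\Big(\frac{\mu_0}\zeta\,\mathcal G_0(z_i)\Big)\Big).$$

---

There is also an *analytic version*. It applies when $M=N^s$, where $N$ is real analytic of dimension $b$, and $Q\subset E^s$, with $E$ and $\varrho$ as in Lemma 2.5. In this version, take

$$J=1,\qquad\mathcal G_1=\mathcal G,\qquad\mu_0=\varrho/4,\qquad\eta=\mu/2 .$$

Use the monomial maps of degree at most $k=\lceil\log_8(2\sqrt s/\mu)\rceil$ whose variables and basis vector all belong to one factor.

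**Lemma 3.2** *Algorithm 2 calls $\mathcal G$ only within distance $\frac12$ of $Q$. For every $p\in Q$, at least one answer of $\mathcal G$ is not a $\mu$-cut for $p$.*

*Put $\ell=\ln(\zeta/\mu)$. The total number of calls and operations is at most*

$$\zeta^c(m\ell)^{c\ln\ell}, \tag{3.1}$$

*and the storage is polynomial in $m$ and $\ell$. In the analytic version, the total number of calls and operations is at most*

$$\varrho^{-2}(m\zeta)^c(\ell+\ln m)^{cb}. \tag{3.2}$$

**Proof** The first assertion follows from $\sum_j4\mu_j\le\frac12$, or from $\varrho\le\frac12$ in the analytic version. Suppose that every answer of $\mathcal G$ is a $\mu$-cut for some fixed $p\in Q$.

We show by downward induction that every answer of $\mathcal G_j$ is a $\mu_j$-cut for $p$. This holds for $j=J$. Consider a call of $\mathcal G_j$ at $x$, with $j<J$, and put

$$a^*=\frac{\log_xp}{4\mu_j},\qquad W_{w^*}(y)=-H_p(x)y .$$

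By Lemma 2.4, $|w^*|\le\zeta\sqrt m$, and condition 1 of Lemma 3.1 holds. For $x'=\exp_x(4\mu_jy)$, inequality (2.1) gives

$$\Big|\frac{P_{x,x'}\log_{x'}p}{4\mu_j}-a^*-W_{w^*}(y)\Big|\le4\zeta^3\mu_j=\eta_j .$$

The induction hypothesis now yields

$$\langle g(y),a^*+W_{w^*}(y)\rangle\ge\frac{\mu_{j+1}}{4\mu_j}-\eta_j=\eta_j .$$

By Lemma 3.1, $\langle\mathcal G_j(x),a^*\rangle\ge\frac14$. This says that $\mathcal G_j(x)$ is a $\mu_j$-cut for $p$.

In the analytic version, take $a^*=\varrho^{-1}\log_xp$. In each factor, let $W_{w^*}$ be the nonconstant part of the expansion in Lemma 2.5, truncated at degree $k$. Then $|w^*|\le\sqrt s(\zeta\sqrt b+1)\le\Lambda$. The nonlinear part has Lipschitz constant at most $\sum_{i\ge2}i8^{-i}<\frac12$ on the unit ball, so condition 1 holds. The truncation error is at most $\sqrt s\,8^{-k}\le\mu/2$. Since $\mu/\varrho\ge\mu$, condition 2 holds with $\eta=\mu/2$. Again every answer of $\mathcal G_0$ is a $\mu_0$-cut for $p$.

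In both versions, $H_p\preceq\zeta I$ on $Q^+$ and Lemma 2.3(2) give

$$d^2(z_{i+1},p)\le d^2(z_i,p)-\frac{2\mu_0^2}\zeta+\zeta\frac{\mu_0^2}{\zeta^2}=d^2(z_i,p)-\frac{\mu_0^2}\zeta .$$

Since $d(z_0,p)\le\Delta$, this cannot hold for all the steps of Step 3. The contradiction proves the second assertion.

It remains to count. Step 3 makes $O(\zeta^9)$ steps, and $J\le2+\log_2\ell$. For $j<J$ we have $\ln(1/\eta_j)=O(\ell)$. By Lemma 3.1, each call of $\mathcal G_j$ makes at most $(m\ell)^c$ calls of $\mathcal G_{j+1}$ and at most $(m\ell\zeta)^c$ other operations. Only the numbers of calls multiply from level to level, which gives (3.1). At any moment at most $J$ copies of Algorithm 1 are active, which gives the storage bound.

In the analytic version, Step 3 makes $O(\zeta^3/\varrho^2)$ steps. There is one level, with $D\le m(k+1)^b$ and $k=O(\ell+\ln m)$. This gives (3.2). ∎

Next we construct the rule $\mathcal G$ from the data of (1.2).

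---

**Algorithm 3:** Approximate solution near an anchor

**Input:** The set $Q$, an anchor $u\in M$, and $t\in(0,\frac12]$.

**Step 1.** Run Algorithm 2 with $\mu=t/3$. Answer a call at $x$ by the first applicable case below.

(a) If $(1-\lambda)d(x,U_ix)\ge t$ for some $i$, return $\log_x(U_ix)/d(x,U_ix)$.

(b) For each $i$ with $A_i(x)\neq0$, compute
$$y_i=\exp_x\big(-tA_i(x)/|A_i(x)|\big),\qquad v_i=P_{x,y_i}A_i(y_i).$$
If $|v_i-A_i(x)|\le|A_i(x)|/(2\zeta)$ for some such $i$, return $-v_i/|v_i|$.

(c) Otherwise call $x$ *accepted*. Return $\log_xu/d(x,u)$, or any unit vector if $x=u$.

**Step 2.** Output an accepted point nearest to $u$, if there is one. Only the current nearest point needs to be stored.

---

**Lemma 3.3** *Assume (A1)–(A3). The answers in cases (a) and (b) are $t/3$-cuts for every $p\in\Omega\cap Q$. Moreover, $\Omega$ is closed and convex.*

**Proof** Lemma 2.3(1) and (A3) give

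$$2\langle\log_x(U_ix),\log_xp\rangle\ge(1-\lambda)d^2(x,U_ix). \tag{3.3}$$

This settles case (a).

In case (b), write $\alpha=|A_i(x)|$ and $\gamma(s)=\exp_x(-sA_i(x)/\alpha)$ for $0\le s\le t$. This geodesic lies in $Q^+$. Let $V$ be the parallel field along $\gamma$ with $V(0)=-v_i$. Then $|V-\alpha\gamma'|\le\alpha/(2\zeta)$.

Put $\phi(s)=\langle V(s),\log_{\gamma(s)}p\rangle$. By (A2), $\phi(t)=-\langle A_i(y_i),\log_{y_i}p\rangle\ge0$. Also,

$$\phi'(s)=-\langle H_p\gamma',V\rangle\le-\alpha+\zeta\cdot\frac\alpha{2\zeta}=-\frac\alpha2 .$$

Hence $\phi(0)\ge t\alpha/2$. Since $|v_i|\le3\alpha/2$, the answer is a $t/3$-cut.

Zero sets of continuous fields are closed. If fixed points $p_n$ of $U_i$ tend to $x$, then (3.3) with $p=p_n$ gives $U_ix=x$ in the limit. So $\Omega$ is closed.

Let $x$ lie on the segment between $p,p'\in\Omega$, and let $Q$ be a ball containing this segment. Suppose that $x\notin\Omega$. By continuity of the fields, case (a) or (b) applies at $x$ for all small $t$. Its answer has positive inner product with both $\log_xp$ and $\log_xp'$. This is impossible, because these two vectors point in opposite directions. ∎

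Let $\omega(t)$ be the supremum of $|P_{x,y}A_i(y)-A_i(x)|$ over all $i$ and all $x,y\in Q^+$ with $d(x,y)\le t$.

**Lemma 3.4** *Assume (A1)–(A3). Every accepted point satisfies*

$$\operatorname{res}(x)\le\max\{t/(1-\lambda),\ 2\zeta\,\omega(t)\}. \tag{3.4}$$

*If $\Omega\cap Q\ne\varnothing$, then Algorithm 3 has an output $x$, and $d(u,x)\le d(u,\Omega\cap Q)+t$.*

**Proof** Inequality (3.4) follows from the failure of tests (a) and (b).

Let $p$ be the point of $\Omega\cap Q$ nearest to $u$. By Lemma 3.2, the answer at some point $x$ is not a $t/3$-cut for $p$. By Lemma 3.3, this point is accepted. If $x\ne u$, Lemma 2.3(1) gives

$$d^2(u,x)-d^2(u,p)\le2\langle\log_xu,\log_xp\rangle<\tfrac23\,t\,d(u,x).$$

Hence $d(u,x)\le d(u,p)+t$, which also holds if $x=u$. The output is at least as near to $u$ as this point. ∎

**Theorem 3.5** *Assume (A1)–(A3). Let $\Omega\cap Q\neq\varnothing$, and let the fields be $L$-Lipschitz on $Q^+$, with $L\ge1$. For $\varepsilon\in(0,1)$, put*

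$$t=\frac{(1-\lambda)\varepsilon}{2\zeta L},\qquad\ell=\ln\frac{6\zeta^2L}{(1-\lambda)\varepsilon}.$$

*Then Algorithm 3 returns a point $x$ with $\operatorname{res}(x)\le\varepsilon$ and $d(u,x)\le d(u,\Omega\cap Q)+\varepsilon$. Its cost is bounded as follows.*

1. *On every Hadamard manifold, it uses at most $r\,\zeta^c(m\ell)^{c\ln\ell}$ operations, with working storage polynomial in $m$ and $\ell$.*
2. *Let $M=N^s$, where $N$ is a real-analytic Hadamard manifold of dimension $b$. Let $Q=E^s$, where $E\subset N$ is a closed ball. With suitable $\Delta$ and $K$, the analytic version uses at most*
$$C\,r\,s^c\Big(\ln\frac{2sL}{(1-\lambda)\varepsilon}\Big)^{cb}$$
*operations, where $C$ depends only on $N$ and $E$.*

**Proof** The accuracy statements follow from Lemma 3.4 and $\omega(t)\le Lt$. Each answer in Algorithm 3 costs $O(rm)$ operations, so (3.1) gives part 1.

For part 2, a curvature bound on the unit neighborhood of $E$ in $N$ is also a curvature bound on $Q^+$. We may take $\Delta=\sqrt s\operatorname{diam}E+2$. Thus $\zeta=O(\sqrt s)$, with a constant depending only on $N$ and $E$, and $\varrho$ does not depend on $s$. Now apply (3.2). ∎

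The last algorithm needs no Lipschitz constant, no value of $\rho$, and no bound on the distance to $\Omega$. It uses $\lambda$ and a nondecreasing function $K(R)$ that is a curvature bound on $B(o,R)$. Such a function exists on every Hadamard manifold. The analytic version, taken with $s=1$, also uses a nonincreasing function that gives $\varrho$ for $E=B(o,R)$.

---

**Algorithm 4:** The viscosity algorithm

**Initialization:** Choose $x_0\in M$, and put $S_0=1$ and $k=0$.

**Step 1.** If $d(o,f(x_k))\le S_k$, put $u_k=f(x_k)$ and $S_{k+1}=S_k$. Otherwise *reset*: put $u_k=o$ and $S_{k+1}=S_k+1$.

**Step 2.** Put $t_k=2^{-k-1}$. For $R=1,2,4,\dots$, run Algorithm 3 with anchor $u_k$, tolerance $t_k$, and
$$Q=B(u_k,R),\qquad\Delta=2R+2,\qquad K=K(d(o,u_k)+R+1).$$
Stop at the first output $x$ with $d(u_k,x)\le R+t_k$, and put $x_{k+1}=x$.

Increase $k$ by one and return to **Step 1**.

---

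**Theorem 3.6** *Assume (A1)–(A5). The sequence $\{x_k\}$ of Algorithm 4 converges to the unique point $q\in\Omega$ with $q=\pi_\Omega(f(q))$. Moreover, the following hold, with constants $C$ that depend on the problem and on $x_0$.*

1. *For $k\ge2$, computing $x_1,\dots,x_k$ takes at most $\exp(C\ln^2k)$ operations. If $M$ is real analytic, the analytic version takes at most $Ck^{cm}$ operations.*
2. *If the fields are $\nu$-Hölder on bounded sets, then $\operatorname{res}(x_k)\le C2^{-\nu k}$.*
3. *If, in addition, $d(x,\Omega)\le C\operatorname{res}(x)^\theta$ on bounded sets for some $\theta\in(0,1]$, then $d(x_k,q)\le C\gamma^k$ for some $\gamma<1$.*

**Proof** By Lemmas 3.3 and 2.3, $\pi_\Omega\circ f$ is a contraction. So $q$ exists and is unique. We divide the rest of the proof into four claims.

***Claim 1.*** *Step 2 stops with $R\le\max\{1,2d(u_k,\Omega)\}$. With $\delta_k=d(x_{k+1},\Omega)$, we have*

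$$d(x_{k+1},\pi_\Omega u_k)\le\delta_k+\sqrt{(t_k+\delta_k)\big(2d(u_k,\Omega)+t_k+\delta_k\big)}. \tag{3.5}$$

By Lemma 3.4, Step 2 stops at the latest when $R\ge d(u_k,\Omega)$. Furthermore,

$$d(u_k,x_{k+1})\le d(u_k,\Omega)+t_k. \tag{3.6}$$

Indeed, this follows from Lemma 3.4 if the final $R$ is at least $d(u_k,\Omega)$, and from the stopping test otherwise.

Put $x'=\pi_\Omega x_{k+1}$. Lemma 2.3(2) and (3.6) give

$$d^2(x',\pi_\Omega u_k)\le d^2(u_k,x')-d^2(u_k,\Omega)\le\big(d(u_k,\Omega)+t_k+\delta_k\big)^2-d^2(u_k,\Omega).$$

The triangle inequality gives (3.5).

***Claim 2.*** *For every bounded set $\mathcal B$ there are numbers $e_k\to0$ such that $d(x_{k+1},\pi_\Omega u_k)\le e_k$ whenever $u_k\in\mathcal B$.*

For anchors in $\mathcal B$, Claim 1 places all the sets $Q^+$ in one compact ball and bounds $\zeta$. The fields are uniformly continuous on this ball. By (3.4), the corresponding residuals $\operatorname{res}(x_{k+1})$ tend to zero.

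By (A2) and (A4), every cluster point of a sequence with residuals tending to zero lies in $\Omega$. Compactness now shows that the corresponding $\delta_k$ tend to zero. The claim follows from (3.5).

***Claim 3.*** *The anchors are bounded, only finitely many resets occur, and $x_k\to q$.*

Let $\mathcal B=B(q,R_0)$, where

$$R_0=\max\Big\{d(o,q),\ \frac{1+d(q,f(q))}{1-\rho}\Big\}.$$

Choose $k_0$ such that the numbers of Claim 2 satisfy $e_k\le1$ for $k\ge k_0$. If $k\ge k_0$ and $u_k\in\mathcal B$, then $d(x_{k+1},q)\le R_0+1$. Hence

$$d(f(x_{k+1}),q)\le\rho(R_0+1)+d(f(q),q)\le R_0 .$$

Since also $o\in\mathcal B$, we obtain $u_{k+1}\in\mathcal B$.

Thus, if a reset occurs at some $k\ge k_0$, all later anchors lie in $\mathcal B$. If none occurs, they lie in $B(o,S_{k_0})$. In both cases the anchors are bounded. By (3.6), so are $\{x_k\}$ and $\{f(x_k)\}$. Each reset raises $S_k$ by one, so there are only finitely many resets.

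For large $k$ we therefore have $u_k=f(x_k)$, and

$$d(x_{k+1},q)\le\rho\,d(x_k,q)+d(x_{k+1},\pi_\Omega u_k). \tag{3.7}$$

The last term tends to zero by Claim 2, applied to the set of anchors. Hence $x_k\to q$.

***Claim 4.*** *Statements 1–3 hold.*

By Claims 1 and 3, the number of runs of Algorithm 3 in each iteration is bounded, and so are $\zeta$ and, in the analytic version, $1/\varrho$. In iteration $k$ we have $\ell=O(k+1)$. Summing (3.1) or (3.2) over the iterations gives statement 1.

Statement 2 follows from (3.4) and $\omega(t)\le Ct^\nu$.

Under the error bound, $\delta_k\le C2^{-\nu\theta k}$. By (3.5), the last term of (3.7) is then at most $C2^{-\nu\theta k/2}$. This gives statement 3 for any $\gamma$ with $\max\{\rho,2^{-\nu\theta/2}\}<\gamma<1$. ∎

**Remark 3.7** Under the hypotheses of statement 2, the latest iterate available after $n$ operations has residual $O(\exp(-e^{c_1\sqrt{\ln n}}))$ for some $c_1>0$. This is $o(n^{-a})$ for every $a>0$. For the analytic version, the residual is $O(\exp(-c_2n^{1/(cm)}))$ for some $c_2>0$. Problem (1.1) is the case $r=2$, $A_1=A$, $A_2=B$, $U_1=U_2=U$, with $\nu=1$.

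# 4 Application

Let $M=M_1\times M_2$ be a product of Hadamard manifolds. Let $\Psi:M\to\mathbb R$ be continuously differentiable, geodesically convex in the first variable and geodesically concave in the second. Denote its set of saddle points by $S(\Psi)$, and put

$$A=(\operatorname{grad}_1\Psi,-\operatorname{grad}_2\Psi).$$

**Theorem 4.1** *Let $U$ be $\lambda$-demicontractive, and suppose that $\Omega=S(\Psi)\cap Fix(U)\ne\varnothing$.*

1. *If $\Omega$ meets $Q$ and $A$ is $L$-Lipschitz on $Q^+$, with $L\ge1$, then Algorithm 3 finds $x$ with $|\operatorname{grad}\Psi(x)|\le\varepsilon$ and $d(x,Ux)\le\varepsilon$ within the bounds of Theorem 3.5.*
2. *If $U$ is demiclosed at zero and $f$ is a contraction, then Algorithm 4 converges to the point $q=\pi_\Omega(f(q))$.*

**Proof** By convexity and concavity, the zeros of $A$ are exactly the saddle points. For $x=(x_1,x_2)$ and $p=(p_1,p_2)\in S(\Psi)$, the gradient inequalities give

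$$\langle A(x),\log_xp\rangle\le\Psi(p_1,x_2)-\Psi(x_1,p_2)\le0 .$$

Hence (A2) holds, and Theorems 3.5 and 3.6 apply. ∎

If $M_2$ is a point, this covers the problem of finding a fixed point of $U$ that minimizes a convex function on $M$, as considered in [1, Section 4].

# 5 Examples

**Example 5.1** Take $M=\mathbb R$, $A=B=0$, $U\equiv0$ and $f\equiv1$, so that $\operatorname{res}(x)=|x|$. In the notation of [1], both algorithms of that paper become

$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\beta_n)\omega_n,\qquad|\omega_n-x_n|\le\varepsilon_n .$$

Thus $\alpha_n\le|x_{n+1}|+|x_n|+\varepsilon_n$ for large $n$. The assumptions of [1] require $\sum\alpha_n=\infty$ and $\varepsilon_n=o(\alpha_n)$. It follows that $\sum\operatorname{res}(x_n)=\infty$. So no admissible parameters give residual $O(n^{-a})$ with $a>1$, in contrast with Remark 3.7.

**Example 5.2** Assumption (A4) cannot be dropped from Theorem 3.6, for any deterministic method based on evaluations.

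Take $M=\mathbb R^2$, zero fields and a constant $f$. We maintain nested nondegenerate closed intervals, starting with $[0,1]$. When the method evaluates $U$ at a new point $(a,b)$, shrink the current interval to a subinterval $I$ that misses $a$, and answer $(\pi_Ia,b)$.

Let $a^*$ belong to all the intervals, and let $p$ be either $(a^*,0)$ or $(a^*,1)$. Define $U=p$ at every point that is never evaluated. Then $|Ux-p|\le|x-p|$ for all $x$, and $Fix(U)=\{p\}$. So $U$ is $\lambda$-demicontractive for every $\lambda$. The two choices of $p$ produce the same run, which cannot converge to both points.

**Example 5.3** On the manifold of positive definite matrices with the affine-invariant metric, the curvature tensor is parallel. At the identity it equals $-\frac14[[X,Y],Z]$, so we may take $K=1$ for every matrix size. For a ball $Q$ of radius $R$, Theorem 3.5(1) then applies with $\zeta=2R+3$.

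For arrays of $s$ positive definite $3\times3$ matrices, each sought in a fixed ball, Theorem 3.5(2) applies. With fixed $r$, $L$ and $\lambda$, the cost is polynomial in $s$ and $\log(1/\varepsilon)$.

# 6 Conclusion

Under the stated assumptions, the feasibility problem of [1] can be solved to residual $\varepsilon$ at a cost quasi-polynomial in the dimension and in $\log(1/\varepsilon)$ on every Hadamard manifold. The cost is polynomial on powers of a fixed analytic manifold, with a fixed search radius in each factor. For demiclosed mappings and locally Hölder fields, the iterates also converge to the viscosity solution, and the residual decays faster than every power of the work.

These bounds are for exact real arithmetic, and their exponents are large; we make no claim of practical speed. We have not proved a polynomial bound for general manifolds, or for positive definite matrices of growing size.
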